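# The Limits of Linear Smoothers and Statistical Queries in Convex Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the minimax risk of linear smoothers for estimating a convex 1-Lipschitz function under Gaussian design, up to universal constants, for every sample size $n$ and dimension $d$. It is $\min\{1,\log(ed/\log n)/\log n\}$ when $n\le e^d$, and $n^{-3/(d+3)}/d$ when $n>e^d$. Thus convexity does not help a kernel method until the sample is exponentially large. We also prove that every statistical query algorithm has complexity $d^{\Omega(1/\varepsilon^2)}$ at accuracy $\varepsilon$, even when the model is well specified. This matches polynomial regression, and strengthens a lower bound of $d^{\mathrm{poly}(1/\varepsilon)}$ known for correlational queries.

## 1 Introduction

Convex regression has been studied since Hildreth [14]. In a fixed dimension $d$ and on a bounded domain, its minimax rate is $n^{-4/(d+4)}$, and the estimators known to attain this rate are highly nonlinear [13, 19, 20]. Much less is known when $d$ is large. Under Gaussian design, polynomial regression reaches accuracy $\varepsilon$ with $d^{O(1/\varepsilon^2)}$ samples [11], but this bound rests on the Lipschitz condition alone. We ask how much convexity can add, for linear smoothers and for statistical query algorithms. The answer has three parts.

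1. **Large samples:** for $n>e^d$, the best linear smoother has risk of order $n^{-3/(d+3)}/d$. For such a method, convexity is worth exactly half a derivative beyond the Lipschitz condition.

2. **High dimensions:** for $n\le e^d$, convexity is worth only a constant factor to a linear smoother. Accuracy $\varepsilon\ge d^{-1/2}$ takes $\exp\{\Theta(\varepsilon^{-2}\log(ed\varepsilon^2))\}$ samples, once $\varepsilon$ is below a constant.

3. **Adaptive algorithms:** the exponent $1/\varepsilon^2$ cannot be improved by any statistical query algorithm. Such algorithms may learn features, and may transform the responses nonlinearly.

One example underlies all three lower bounds. For a closed set $\Gamma\subseteq\mathbb R^d$, put $Z_\Gamma(x)=\frac12\mathrm{dist}(x,\Gamma)^2$. Then
$$
\tfrac12|x|^2-Z_\Gamma(x)=\sup_{p\in\Gamma}\big\{\langle p,x\rangle-\tfrac12|p|^2\big\} \tag{1}
$$
is convex, whatever $\Gamma$ may be. If $\Gamma$ is a maximal packing, this function has many sharp creases, which linear smoothers blur. If $\Gamma$ comes from an error-correcting code, then $Z_\Gamma$ is independent of every small set of coordinates, which hides it from statistical queries.

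Section 2 sets up the problem and reviews earlier work. Section 3 states the properties of convex functions that we need, Section 4 gives the main results, and Section 5 discusses what remains open. The Appendix contains all proofs.

We write $|\cdot|$ for the Euclidean norm, $\gamma$ for the standard Gaussian measure, and $\|\cdot\|$ for the norm of $L^2(\gamma)$. The subvector of $x$ indexed by $I$ is $x_I$. The volume of the unit ball is $\omega_d$, and we use $(2/\sqrt d)^d\le\omega_d\le(2\pi e/d)^{d/2}$. The letters $c,C$ denote positive universal constants that may change between lines, and $\asymp$ denotes equality up to such constants.

## 2 Convex Regression in Gaussian Space

Let $\mathcal F_d$ be the set of convex 1-Lipschitz functions on $\mathbb R^d$. We observe
$$
y_i=f(x_i)+\epsilon_i,\qquad i=1,\ldots,n,\tag{2}
$$
where $f\in\mathcal F_d$, and the variables $x_i\sim\gamma$ and $\epsilon_i\sim N(0,1)$ are all independent.

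### 2.1 Review: Linear Smoothers

A *linear smoother* is an estimator of the form
$$
\hat f=w_0+\sum_{i=1}^n y_iw_i,
$$
where the functions $w_0,\ldots,w_n$ may depend in any measurable way on $x_1,\ldots,x_n$, but not on the responses. Examples include kernel ridge regression, splines, local polynomials and nearest neighbors, provided that their tuning does not use the responses. The *minimax linear risk* is
$$
R_L(n,d)=\inf_{\hat f\text{ linear}}\ \sup_{f\in\mathcal F_d}\mathbb E\|\hat f-f\|^2 .
$$
We write $R(n,d)$ for the infimum over all estimators.

### 2.2 Statistical Queries

A *statistical query algorithm* [17] with tolerance $\tau$ adaptively chooses functions $q:\mathbb R^d\times\mathbb R\to[-1,1]$. For each, it receives a number within $\tau$ of $\mathbb E\,q(x,y)$ under (2). A query of the special form $y\,g(x)$ is called *correlational*.

The algorithm *learns to accuracy $\varepsilon$* if its output satisfies $\|\hat f-f\|\le\varepsilon$ with probability at least $2/3$. This must hold for all valid answers and all $f\in\mathcal F_d$ with $|f(0)|\le\sqrt d$. The last condition only rules out a search over an unbounded intercept.

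### 2.3 Related Work

That linear smoothers can be suboptimal is classical [9, 10]. In one dimension their rate is $n^{-3/4}$ for functions whose derivative has bounded variation [9]. Sadhanala et al. [23] treat total variation classes on grids.

The closest result in fixed dimension is due to Parhi and Nowak [22], who build on Candès [4]. They prove a lower bound of $n^{-3/(d+3)}$ for linear estimation of shallow ReLU networks with bounded weights. These networks are differences of convex functions, so the exponent in our lower bound is theirs. We add the matching upper bound for all convex Lipschitz functions, and the sharp dependence on $d$ in both directions.

The closest result in high dimensions is due to Ferreira Pinto et al. [11]. They give an agnostic learner for $\mathcal F_d$ with complexity $d^{O(1/\varepsilon^2)}$, and a lower bound of $d^{\mathrm{poly}(1/\varepsilon)}$ for correlational queries. To our knowledge, both the correct exponent and the power of general queries have remained open. Hsu et al. [15] obtain the analog of our high-dimensional rate for approximating Lipschitz functions by random features, without convexity. General results on the optimality of polynomial regression among statistical query algorithms concern adversarial labels [8].

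Our proofs use several known ideas. Wang et al. [24] measure piecewise linearity by the $\ell_1$ norm of a Laplacian, and split its spectrum at a threshold. Dimension counting against kernel methods appears in [16], and orthogonality arguments against statistical queries in [3]. Codes are a standard source of limited independence [1], and Chen et al. [5] transfer discrete hardness to Gaussian space by a coordinatewise map. The random functions in Theorem 8 are in the spirit of the random polytopes of [18, 21].

## 3 Properties of Convex Functions

### 3.1 Polynomial Approximation

The Laplacian of a convex function is nonnegative, so its $L^1$ norm is controlled by the Lipschitz constant. This improves the usual approximation rate once the degree exceeds the dimension.

**Lemma 1.** *Let $\nu_r$ be the uniform distribution on the centered ball of radius $r$ in $\mathbb R^d$. For every $f\in\mathcal F_d$ and integer $K\ge1$,*
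$$
\inf_{\deg p<K}\|f-p\|_{L^2(\nu_r)}^2\le\frac{Cr^2d}{K(K+d)^2}.
$$

To get the correct power of $d$, the proof bounds the squared Frobenius norm of a Hessian by its operator norm times its trace.

### 3.2 Squared Distance Functions

The function in (1) need not be Lipschitz. We repair this in a way that is affine in $Z_\Gamma$. Call $W:\mathbb R^m\to\mathbb R$ *admissible* if $|W|\le m$, $W$ is $\sqrt m$-Lipschitz, and $W+\frac12|x|^2$ is convex. Fix a smooth function $\chi:[0,\infty)\to[0,1]$ equal to 1 on $[0,2]$ and to 0 on $[3,\infty)$. Put
$$
\chi_m(x)=\chi(|x|/\sqrt m),\qquad h_m(x)=\tfrac12\sqrt{m+|x|^2}.
$$
Note that $\gamma(\chi_m\ne1)\le\min\{1/4,e^{-m/2}\}$.

**Lemma 2.** *There is a universal $a\in(0,1/2]$ such that, for every $m$ and every admissible $W$ on $\mathbb R^m$,*
$$
f_W=h_m+\frac{a}{\sqrt m}\,\chi_mW\in\mathcal F_m .
$$

For $m\le d$, applying $f_W$ to any $m$ coordinates gives a member of $\mathcal F_d$. Our first choice of $\Gamma$ puts substantial energy at high frequencies.

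**Lemma 3.** *For every $d$ there is a set $\Gamma\subset\mathbb R^d$, periodic under a cubic lattice and within distance $\sqrt d$ of every point, such that the Fourier series $Z_\Gamma(x)=\sum_\eta z_\eta e^{\mathrm i\langle\eta,x\rangle}$ satisfies*
$$
\sum_{|\eta|\ge T}|z_\eta|^2\ge c\,(\sqrt d/T)^3\qquad\text{for all }T\ge\sqrt d.
$$

Our second choice is the real span of a sparse parity check matrix, taken modulo 1.

**Lemma 4.** *There are universal constants $\kappa\in(0,1)$ and $m_0$ with the following property. For every multiple $m\ge m_0$ of 6, there is an admissible $\psi:\mathbb R^m\to\mathbb R$ such that, for $x\sim\gamma$,*
$$
\mathbb E\psi(x)=0,\qquad \mathbb E\psi(x)^2\ge c,
$$
*and $\psi(x)$ is independent of $x_I$ whenever $|I|\le\kappa m$.*

The independence is exact, so it survives any transformation of $\psi(x)$. This is what allows us to go beyond correlational queries.

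## 4 Estimation Error Bounds

### 4.1 Sharp Bounds for Linear Smoothers

**Theorem 5.** *For all $d\ge1$ and $n\ge3$,*
$$
R_L(n,d)\asymp
\begin{cases}
\min\Big\{1,\dfrac{\log(ed/\log n)}{\log n}\Big\}&\text{if }n\le e^d,\\[3mm]
\dfrac1d\,n^{-3/(d+3)}&\text{if }n>e^d.
\end{cases}
$$

In the first case, the upper bound is attained by Hermite projection and holds for all 1-Lipschitz functions. In the second case, it is attained by an average of polynomial projections over balls.

The proof also covers the classical setting of a bounded domain.

**Corollary 6.** *Fix $d$, and replace $\gamma$ by the uniform distribution on the centered ball of radius $\sqrt{d+2}$, in both the design and the loss. As $n\to\infty$, the minimax linear risk is of exact order $n^{-3/(d+3)}$.*

We can compare this with the rates that Kur et al. [19] give for convex Lipschitz regression.

| Estimator | Worst-case risk |
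|---|---|
| Best estimator | $n^{-4/(d+4)}$ |
| Best linear smoother | $n^{-3/(d+3)}$ |
| Least squares, $d\ge5$ | $n^{-2/d}$, up to logarithms |

Linear smoothers are therefore suboptimal in every fixed dimension. Still, polynomial projection has a better worst-case rate than convex least squares as soon as $d\ge7$.

### 4.2 Sharp Bounds for Statistical Queries

The hard functions for the first case of Theorem 5 depend on few coordinates. An adaptive algorithm can find those coordinates from second moments, because $\mathbb E[f(x)(xx^\top-I)]=\mathbb E\nabla^2f$, and convexity prevents cancellation in the right side. To remove this information, we spread the curvature evenly over all coordinates and hide only how they are grouped.

**Theorem 7.** *There is a universal $c>0$ such that the following holds whenever $d^{-1/8}\le\varepsilon\le c$. No statistical query algorithm that makes at most $d^{c/\varepsilon^2}$ queries, with tolerance at least $d^{-c/\varepsilon^2}$, learns to accuracy $\varepsilon$.*

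The exponent is optimal up to its constant. The Hermite expansion of a 1-Lipschitz function has squared norm at most $1/K$ in degrees $K$ and above. The remaining coefficients can be estimated by $d^{O(K)}$ truncated queries with tolerance $d^{-O(K)}$, and we may take $K\asymp\varepsilon^{-2}$.

### 4.3 A Bound for Arbitrary Estimators

**Theorem 8.** *If $3\le n\le e^d$, then $R(n,d)\ge c/\log n$.*

In this range, no estimator improves on the best linear smoother by more than a factor $C\log(ed/\log n)$. In particular, linear smoothers are minimax up to a constant when $\log n\asymp d$ and $n\le e^d$.

## 5 Discussion

We have found the minimax linear risk of convex regression for all $n$ and $d$, and the exponent of its statistical query complexity in high dimensions. We have not determined the unrestricted risk $R(n,d)$ when $\log n\ll d$. Theorems 5 and 8 leave a gap of at most $\log(ed/\log n)$ there. If some estimator reaches accuracy $\varepsilon$ from $d^{o(1/\varepsilon^2)}$ samples, then Theorem 7 would separate sample complexity from statistical query complexity for this problem.

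## A Proofs of Theoretical Results

### A.1 Proof of Lemma 1

By scaling, take $r=1$. The first $d$ coordinates of a uniform point on the sphere $S=S^{d+1}\subset\mathbb R^{d+2}$ have law $\nu_1$, so we regard $f$ as a function on $S$. In this proof, norms and expectations refer to the uniform distribution on $S$.

Spherical harmonics of degree $k$ have eigenvalue $k(k+d)$ under $-\Delta_S$. Let $\Pi$ be the projection onto degrees below $K$. The function $\Pi f$ is invariant under orthogonal maps of the last two coordinates. Hence on $S$ it is a polynomial of degree below $K$ in the first $d$ coordinates. We have
$$
\|f-\Pi f\|^2\le\frac{\mathbb E|\nabla_Sf|^2}{K(K+d)}\le\frac1{K(K+d)},
$$
which proves the lemma for $K\le d$.

Now let $K\ge d$. For $0<t\le d^{-2}$, put $f_t(x)=\mathbb E_v f(x+\sqrt t\,v)$ with $v\sim N(0,I_d)$. This function is smooth, convex and 1-Lipschitz. Gaussian integration by parts gives
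$$
\nabla^2f_t(x)=t^{-1/2}\,\mathbb E_v[\nabla f(x+\sqrt t\,v)v^\top],
$$
so $0\preceq\nabla^2f_t\preceq t^{-1/2}I$. The divergence theorem on the unit ball gives $\mathbb E\Delta f_t\le d$. Therefore
$$
\mathbb E\|\nabla^2f_t\|_F^2\le t^{-1/2}\,\mathbb E\Delta f_t\le dt^{-1/2}.\tag{3}
$$

At $z\in S$, the spherical Hessian of $f_t$ is $P\nabla^2f_tP-\langle z,\nabla f_t\rangle P$, where $P=I-zz^\top$ has rank $d+1$. The integrated Bochner formula on $S$ reads
$$
\mathbb E(\Delta_Sg)^2=\mathbb E\|\nabla_S^2g\|_F^2+d\,\mathbb E|\nabla_Sg|^2
$$
(see [2]). Together with (3), it yields
$$
\|\Delta_Sf_t\|^2\le2dt^{-1/2}+2(d+1)+d\le Cdt^{-1/2}.
$$
Taking the trace of the spherical Hessian shows that
$$
\Delta f_t=\Delta_Sf_t+z^\top\nabla^2f_t\,z+(d+1)\langle z,\nabla f_t\rangle.
$$
Since $d^2\le dt^{-1/2}$, we also get $\|\Delta f_t\|^2\le Cdt^{-1/2}$. By the heat equation,
$$
\|f_t-f\|\le\tfrac12\int_0^t\|\Delta f_s\|\,ds\le C\sqrt d\,t^{3/4}.
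$$
With $t=K^{-2}$, we conclude that
$$
\|f-\Pi f\|\le\|f-f_t\|+K^{-2}\|\Delta_Sf_t\|\le C\sqrt d\,K^{-3/2}.\qquad\square
$$

### A.2 Proof of Lemma 2

We have $|\nabla\chi_m|\le C/\sqrt m$ and $\|\nabla^2\chi_m\|_{\rm op}\le C/m$. So $\chi_mW$ is $C\sqrt m$-Lipschitz, and in the sense of distributions,
$$
\nabla^2(\chi_mW)=\chi_m\nabla^2W+\nabla\chi_m\nabla W^\top+\nabla W\nabla\chi_m^\top+W\nabla^2\chi_m
\succeq-C\,1\{|x|\le3\sqrt m\}\,I.
$$
The function $h_m$ is $\frac12$-Lipschitz, and $\nabla^2h_m\succeq\frac m2(m+|x|^2)^{-3/2}I$. This lower bound is at least $cm^{-1/2}I$ when $|x|\le3\sqrt m$. A small enough $a$ thus makes $f_W$ convex and 1-Lipschitz. $\square$

### A.3 Proof of Lemma 3

Take a maximal $\sqrt d$-separated subset of the torus $\mathbb R^d/(2\sqrt d\,\mathbb Z^d)$, and let $\Gamma$ be its lift to $\mathbb R^d$. The Voronoi cell $V$ of a point $p\in\Gamma$ is a convex polytope with
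$$
B(p,\sqrt d/2)\subseteq V\subseteq B(p,\sqrt d).
$$
Inside this cell, $\nabla Z_\Gamma(x)=x-p$.

Let $x$ be uniform on a fundamental domain made of cells, and let $v\sim N(0,tI)$. Write $q(t)$ for the probability that $x$ and $x+v$ lie in different cells. We claim that
$$
c\sqrt{td}\le q(t)\le2\sqrt{td}\qquad\text{for }td\le1.\tag{4}
$$

For the upper bound, let $u$ be the outer normal on $\partial V$. Then
$$
\mathrm{vol}(V)=\frac1d\int_{\partial V}\langle x-p,u\rangle\ge\frac{\mathrm{area}(\partial V)}{2\sqrt d}.
$$
The volume of $\{x\in V:x+v\notin V\}$ is at most $\int_{\partial V}|\langle v,u\rangle|$, whose expectation is at most $\sqrt t\,\mathrm{area}(\partial V)$.

For the lower bound, every point of $V$ outside $p+(1-\sqrt{t/d})(V-p)$ is within $\sqrt t$ of $\partial V$. These points make up a fraction $1-(1-\sqrt{t/d})^d\ge\sqrt{td}/2$ of $V$. From each of them, the step $v$ crosses a supporting hyperplane with probability at least $\mathbb P(N(0,1)>1)$. This proves (4).

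By Parseval's identity,
$$
\Psi(t):=\mathbb E|\nabla Z_\Gamma(x+v)-\nabla Z_\Gamma(x)|^2=2\sum_\eta|z_\eta|^2|\eta|^2\big(1-e^{-t|\eta|^2/2}\big).
$$
The difference of gradients has norm at most $2\sqrt d$. It equals $v$ if the cell is unchanged, and otherwise differs from $v$ by at least $\sqrt d$. Hence
$$
\tfrac12d\,q(t)-td\le\Psi(t)\le\min\{4d,\ td+4d\,q(t)\}.
$$
Put $G(T)=\sum_\eta|z_\eta|^2|\eta|^2\min\{1,|\eta|^2/T^2\}$, so that $G(T)\asymp\Psi(T^{-2})$. By (4),
$$
G(T)\le Cd^{3/2}/T\quad\text{for all }T>0,\qquad G(T)\ge cd^{3/2}/T\quad\text{for }T\ge C\sqrt d.
$$

For $\lambda\ge1$, split the sum defining $G(\lambda T)$ at $|\eta|=T$ and $|\eta|=\lambda^2T$. This gives
$$
G(\lambda T)\le\lambda^{-2}G(T)+\lambda^4T^2\sum_{|\eta|\ge T}|z_\eta|^2+G(\lambda^2T).
$$
If $T\ge\sqrt d$ and $\lambda\ge C$, the left side is at least $c\lambda^{-1}d^{3/2}/T$. The first and last terms on the right sum to at most $2C\lambda^{-2}d^{3/2}/T$. Taking $\lambda$ to be a large constant finishes the proof. $\square$

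### A.4 Proof of Lemma 4

We use the following result of Gallager [12]. There are $\kappa>0$ and $m_0$ such that, for every multiple $m\ge m_0$ of 6, some $H\in\{0,1\}^{(m/2)\times m}$ has three ones per column, six ones per row, and every set of at most $\kappa m$ columns linearly independent over $\mathbb F_2$. Such columns are also independent over $\mathbb R$. The row and column sums give $\|H\|_{\rm op}\le\sqrt{18}$.

Let $L=H^\top\mathbb R^{m/2}$ and $\Gamma=L+\mathbb Z^m$. Since $L$ is a rational subspace, $\Gamma$ is closed, and its projection onto $L^\perp$ is a lattice. Let $\Phi$ be the normal distribution function, applied coordinatewise. Then $\theta=\Phi(x)$ is uniform on the torus $\mathbb R^m/\mathbb Z^m$. Define
$$
\psi(x)=\mathbb EZ_\Gamma(\theta)-Z_\Gamma(\Phi(x)).
$$

**Admissibility.** Because $\mathbb Z^m\subseteq\Gamma$, a point $p\in\Gamma$ nearest to $\theta$ has $|\theta_i-p_i|\le1/2$ for all $i$. Thus $0\le Z_\Gamma\le m/8$ and $Z_\Gamma$ is $(\sqrt m/2)$-Lipschitz. This gives the first two conditions.

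For the third, only points $p\in[-1/2,3/2]^m$ can be nearest to $\Phi(x)$. For these, the second derivative of $\frac12(\Phi(x_i)-p_i)^2$ is at most $\sup(\Phi')^2+\frac32\sup|\Phi''|<1$. Hence $\psi+\frac12|x|^2$ is a supremum of convex functions.

**Independence.** Let $|I|\le\kappa m$. The columns of $H$ indexed by $I$ are independent, so every $v\in\mathbb R^I$ equals $p_I$ for some $p\in L$. Translation by $p$ preserves both $Z_\Gamma$ and the law of $\theta$. Therefore $(Z_\Gamma(\theta),\theta_I)$ has the same law as $(Z_\Gamma(\theta),\theta_I+v)$, with addition modulo 1. Averaging over a uniform $v$ proves independence.

**Variance.** Let $D=\mathrm{dist}(\theta,\Gamma)$. Modulo $\mathbb Z^m$, the set $\Gamma$ is the image of $[0,1]^{m/2}$ under $H^\top$. Divide this cube into $\ell^{m/2}$ cubes of side $1/\ell$. The image of each lies in a ball of radius $3\sqrt m/(2\ell)$. With $\ell=300$, we get
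$$
\mathbb P\big(D\le\sqrt m/(2\ell)\big)\le\ell^{m/2}\omega_m(2\sqrt m/\ell)^m\le(8\pi e/\ell)^{m/2}\le\tfrac14 .
$$
So the median $r$ of $D$ is at least $\sqrt m/600$.

Now $D$ is distributed as the norm of a uniform point in the Voronoi cell of the projected lattice. That cell is convex, contains the origin, and has dimension at most $m$. It follows that $\mathbb P(D\le\lambda r)\ge\lambda^m\,\mathbb P(D\le r)$ for $0<\lambda<1$. Consequently
$$
\mathbb P(D\le2^{-1/m}r)\ge\tfrac14,\qquad\mathbb P(D\ge r)\ge\tfrac12 .
$$
The values of $D^2/2$ on these two events differ by at least $r^2(1-4^{-1/m})/2\ge c$. Hence $\mathbb E\psi^2\ge c$. $\square$

### A.5 Proof of Theorem 5: Upper Bounds

Let $\nu$ be a probability measure with density $\varrho$ relative to the design. Let $p_1,\ldots,p_N$ be an orthonormal basis in $L^2(\nu)$ of the polynomials of degree below $K$. Consider the linear smoother
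$$
\hat f=y_1+\sum_{j=1}^N\Big(\frac1{n-1}\sum_{i=2}^n(y_i-y_1)\varrho(x_i)p_j(x_i)\Big)p_j.\tag{5}
$$
Given $(x_1,y_1)$, its mean is the projection of $f$ onto these polynomials. Also, $\mathbb E[(y_2-y_1)^2\mid x_2]\le|x_2|^2+d+2$. Hence
$$
\mathbb E\|\hat f-f\|^2_{L^2(\nu)}\le\inf_{\deg p<K}\|f-p\|_{L^2(\nu)}^2+\frac1{n-1}\int(|x|^2+d+2)\,\varrho\sum_jp_j^2\,d\nu.\tag{6}
$$

**Case $n\le e^d$.** Put
$$
K_*=\frac{\log n}{\log(ed/\log n)}\le d,
$$
and let $K=\lfloor cK_*\rfloor$ for a small constant $c$. If $K\le1$, the estimator $y_1$ suffices, since its risk is $1+2\mathrm{Var}(f)\le3$.

Otherwise take $\nu=\gamma$ in (5). For small enough $c$ we have $N\le(2ed/K)^K\le\sqrt n$. Since $K\ge2$, this also gives $d^2\le\sqrt n$. The first term in (6) is at most $\mathbb E|\nabla f|^2/K\le1/K$. A normalized product Hermite polynomial $p$ of degree $k$ has $\mathbb E|x|^2p^2=d+2k$. So the second term is at most $CdN/n\le C/d\le C/K$, as required.

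**Case $n>e^d$.** Put $\alpha=3/(d+3)$. Suppose first that $n\le C_0^d$, for a constant $C_0$ chosen below. Then $n^{-\alpha}\asymp1$, and the previous case applied to $\lfloor e^d\rfloor$ observations gives risk $C/d$. (For $d=1$, use $y_1$.) So assume that $n>C_0^d$.

We write the Gaussian measure as a mixture of uniform distributions on balls. With $\zeta(r)=\omega_dr^d(2\pi)^{-d/2}e^{-r^2/2}$,
$$
\gamma=\int_0^\infty\nu_r\;r\zeta(r)\,dr,\qquad\frac{d\nu_r}{d\gamma}\le\frac1{\zeta(r)}.
$$
The mixing density $r\zeta(r)$ is the chi density with $d+2$ degrees of freedom. It is bounded by a universal constant, its mode is $\sqrt{d+1}$, and its logarithm has second derivative at most $-1$. Thus $r\zeta(r)\le Ce^{-(r-\sqrt{d+1})^2/2}$, which implies
$$
\int_0^\infty(r^2+d)\,\zeta(r)^{-s}\,r\zeta(r)\,dr\le Cd^{1+s/2}\qquad\text{for }0\le s\le3/4.\tag{7}
$$

For each $r$ we define an estimator $\hat f_r$. Let $b_r=(n\zeta(r))^{1/(d+3)}/(4e)$. If $b_r\ge1$, use (5) with $\nu=\nu_r$ and $K=\lfloor db_r\rfloor\ge d$. Then
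$$
N\le(2eK/d)^d\le2^{-d}(n\zeta(r))^{1-\alpha},
$$
and Lemma 1 and (6) give
$$
\mathbb E\|\hat f_r-f\|^2_{L^2(\nu_r)}\le C(r^2+d)\,d^{-2}(n\zeta(r))^{-\alpha}.
$$
If $b_r<1$, take $\hat f_r=y_1$. Its risk is at most
$$
2(r^2+d)\le C^d(r^2+d)(n\zeta(r))^{-3/4}.
$$

Finally, let $\hat f(x)$ be the average of $\hat f_r(x)$ under the conditional law of $r$ given $x$ in the mixture. This is a linear smoother. By Jensen's inequality and (7),
$$
\mathbb E\|\hat f-f\|^2\le Cd^{-1+\alpha/2}n^{-\alpha}+C^dn^{-3/4}.
$$
Here $d^{\alpha/2}\le C$. If $d=1$, the two terms have the same order. If $d\ge2$, then $3/4-\alpha\ge3/20$, so the second term is at most $n^{-\alpha}/d$ once $C_0$ is large enough. $\square$

### A.6 Proof of Theorem 5: Lower Bounds

Fix a linear smoother with finite worst-case risk $\mathcal R$. For a real or complex function $g$, put
$$
Ag=\sum_{i=1}^ng(x_i)w_i,\qquad Q(g)=\mathbb E\|g-Ag\|^2.
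$$
The risk at $f$ equals $\mathbb E\|f-Af-w_0\|^2+\mathbb E\sum_{i\ge1}\|w_i\|^2$. Comparing $f_W$ with $f_0$, we find that
$$
\mathbb E\sum_{i=1}^n\|w_i\|^2\le\mathcal R,\qquad Q(\chi_mW)\le4m\mathcal R/a^2,\tag{8}
$$
for every admissible function $W$ of any $m$ coordinates.

**A bound for all $n$.** We show that $\mathcal R\ge cn^{-3/(d+3)}/d$. We may assume that $\mathcal R\le n^{-3/(d+3)}$.

Take $\Gamma$ from Lemma 3. By (1), the function $x\mapsto-\frac14Z_\Gamma(sOx+u)$ is admissible on $\mathbb R^d$, for every $s\in[1,2]$, orthogonal matrix $O$ and shift $u$. Write $e_\xi(x)=e^{\mathrm i\langle\xi,x\rangle}$. Average (8) over $u$ in a period, and apply Parseval's identity in $u$ for fixed $x,x_1,\ldots,x_n$. This gives
$$
\sum_\eta|z_\eta|^2\,Q(\chi_de_{sO^\top\eta})\le Cd\,\mathcal R.\tag{9}
$$

Now draw $s$ and $O$ uniformly and independently. Put $T=64\pi\sqrt d\,n^{1/(d+3)}$, and fix $\eta$ with $|\eta|\ge T$. The vector $\xi=sO^\top\eta$ has density at most $1/(\omega_dT^d)$. By Plancherel's identity, its characteristic function $\phi$ satisfies
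$$
\int|\phi(x)|^2dx\le\frac{(2\pi)^d}{\omega_dT^d}\le\Big(\frac{\pi\sqrt d}T\Big)^d=:\beta .
$$
The design density is at most 1, so
$$
\big|\mathbb E_\xi\langle A(\chi_de_\xi),\chi_de_\xi\rangle\big|
=\Big|\sum_i\chi_d(x_i)\int w_i(x)\chi_d(x)\phi(x_i-x)\,d\gamma(x)\Big|
\le\sqrt\beta\sum_i\|w_i\|.
$$
Expanding the square in $Q$ and using (8), we obtain
$$
\mathbb E_\xi Q(\chi_de_\xi)\ge\|\chi_d\|^2-2\sqrt{n\beta\mathcal R}\ge\tfrac34-2\cdot8^{-d}\ge\tfrac12 .
$$
Inserting this into the average of (9) and applying Lemma 3 gives $Cd\,\mathcal R\ge c(\sqrt d/T)^3$, which is the claim.

**A bound for $n\le e^d$.** Put $K=\max\{1,K_*\}$. We must show that $\mathcal R\ge c/K$. Fix a large constant $C_1$ and then a small constant $c_0$. If $K\ge c_0d$, the previous bound suffices. Otherwise, choose a multiple $m$ of 6 in $[C_1K,2C_1K]$, and take $\psi$ from Lemma 4.

A random $m$-subset of $\{1,\ldots,d\}$ meets a fixed one in more than $\kappa m$ points with probability at most $2^m(m/d)^{\kappa m}$. A greedy choice therefore gives $M$ subsets whose pairwise intersections have size at most $\kappa m$, where
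$$
\log M\ge\kappa m\log\frac dm-m\log2\ge\frac{\kappa C_1}4K\log\frac{ed}K\ge\log(2n).
$$
The second inequality holds when $c_0$ is small. The third holds when $C_1$ is large, because $K\log(ed/K)\ge K_*\log(ed/K_*)\ge\log n$.

For these subsets $S$, the functions $\psi_S(x)=\psi(x_S)$ are orthogonal. Indeed, given $x_{S\cap S'}$, the variables $\psi_S$ and $\psi_{S'}$ are independent and have mean zero. Put $v=\mathbb E\psi^2\ge c$ and $E=\mathrm{span}(w_1,\ldots,w_n)$. By Bessel's inequality,
$$
\frac1M\sum_S\mathrm{dist}(\psi_S,E)^2\ge v(1-n/M)\ge v/2.
$$
For large $C_1$, we have $\|\chi_m\psi-\psi\|^2\le m^2e^{-m/2}\le v/8$. So the average of $\mathrm{dist}((\chi_m\psi)_S,E)^2$ is at least $v/8$. As $A$ takes values in $E$, (8) gives $4m\mathcal R/a^2\ge v/8$. Hence $\mathcal R\ge c/K$. $\square$

### A.7 Proof of Corollary 6

This design has mean zero and $\mathbb E|x|^2=d$, so (6) remains valid. Take $\nu$ to be the design and $K=\lceil n^{1/(d+3)}\rceil$. By Lemma 1, the risk is $O(K^{-3}+K^d/n)$.

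The first lower bound in Section A.6 used only two facts about the design: its density is at most 1, and $|x|\le2\sqrt d$ with probability at least $3/4$. Both hold here. $\square$

### A.8 Proof of Theorem 7

Let $m$ be a multiple of 6 with $C\le m\le d^{1/4}$, to be fixed at the end. Take $\psi$ from Lemma 4, and put
$$
k=\lfloor\kappa m\rfloor,\qquad B=\lfloor d/m\rfloor,\qquad J=\lfloor\sqrt B\rfloor .
$$
We take $C$ large enough that $k\ge64$ and that $d$ exceeds every constant needed below.

**The hard functions.** For a partition $P$ of $\{1,\ldots,Bm\}$ into $B$ blocks of size $m$, the function $\sum_{b\in P}\psi(x_b)$ is admissible on $\mathbb R^d$. Put
$$
g_P(x)=\frac a{\sqrt d}\sum_{b\in P}\psi(x_b),\qquad f_P=h_d+\chi_dg_P.
$$
Then $f_P\in\mathcal F_d$ by Lemma 2. Moreover, $|g_P|\le\sqrt d/2$ and $|f_P(0)|\le\sqrt d$. The Gaussian Poincaré inequality gives $\mathbb E\psi^2\le m$, so $c/m\le\|g_P\|^2\le1/4$.

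**Orthogonality.** A square-integrable function of the independent variables $(\psi(x_b))_{b\in P}$ has a Hoeffding decomposition, indexed by sets of blocks. Let $\mathcal H_P$ be the closed span of all such components that involve between 1 and $J$ blocks. Note that $g_P\in\mathcal H_P$.

By Lemma 4, every centered function of $\psi(x_b)$ is orthogonal to every function of at most $k$ coordinates. Consider now the finer Hoeffding decomposition, indexed by sets of coordinates. It follows that $\mathcal H_P$ is supported on nonempty sets that meet at most $J$ blocks, and that meet each of those blocks in more than $k$ points.

Therefore $\mathcal H_P\perp\mathcal H_{P'}$ unless, for some $1\le j\le J$, a union of $j$ blocks of $P$ shares at least $kj$ points with a union of $j$ blocks of $P'$. For independent uniform partitions, this has probability at most
$$
\sum_{j=1}^JB^{2j}\,2^{mj}(j/B)^{kj}\le\sum_{j\ge1}\big(B^22^mB^{-k/2}\big)^j\le B^{-3k/8}.
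$$
Here we used $B^2\le B^{k/16}$ and $2^{m+1}\le B^{k/16}$. By a union bound, there are
$$
M=\lceil B^{k/8}\rceil\ge d^{k/16}
$$
partitions whose spaces $\mathcal H_P$ are mutually orthogonal. Fix such a family. For distinct members,
$$
\|f_P-f_{P'}\|^2\ge\|g_P\|^2+\|g_{P'}\|^2-de^{-d/2}\ge c_1/m,\tag{10}
$$
where $c_1\in(0,1]$ is universal.

**A single query.** Subtracting the known function $h_d(x)$ from $y$ maps queries to queries. So we may assume that $y=\chi_d(x)g_P(x)+\epsilon$. This law is within $e^{-d/2}$ in total variation of the law $\mathcal D_P$ of $(x,g_P(x)+\epsilon)$.

Let $\mathcal D_0$ be the product of the two marginals of $\mathcal D_P$. It does not depend on $P$. With $\varphi$ the standard normal density, $\mathcal D_P-\mathcal D_0$ has density
$$
u_P(x,y)=\varphi(y-g_P(x))-\int\varphi(y-g_P)\,d\gamma
$$
relative to $\gamma\otimes dy$. Write $\|\cdot\|_*$ and $\langle\cdot,\cdot\rangle_*$ for the norm and inner product of $L^2(\gamma\otimes dy)$. Then $\|u_P\|_*\le1$. Split $u_P=u_P'+u_P''$, where $u'_P(\cdot,y)$ is the projection of $u_P(\cdot,y)$ onto $\mathcal H_P$.

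To bound $u_P''$, take the Fourier transform in $y$. The function $e^{\mathrm isg_P}$ is a product of $B$ independent factors of modulus one. Each has the same variance $p_s$, and $Bp_s\le s^2\|g_P\|^2\le s^2/4$. Its components involving more than $J$ blocks thus have total squared norm
$$
\mathbb P\big(\mathrm{Bin}(B,p_s)>J\big)\le(s^2/4)^J/J!.
$$
By Plancherel's identity,
$$
\|u_P''\|_*^2\le\frac1{2\pi}\int e^{-s^2}\frac{(s^2/4)^J}{J!}\,ds\le4^{-J}.
$$

Given a query $q$, put $\bar q=q\,1\{|y|\le d\}$, so that $\|\bar q\|_*^2\le2d$. Under both $\mathcal D_P$ and $\mathcal D_0$, the event $|y|>d$ has probability at most $2e^{-d^2/8}$. Hence the true mean of $q$ differs from its mean under $\mathcal D_0$ by at most
$$
|\langle\bar q,u_P'\rangle_*|+\sqrt{2d}\,2^{-J}+2e^{-d/2}+4e^{-d^2/8}.
$$

Set $\tau=d^{-k/100}$. Since $J\ge cd^{3/8}$ and $k\le d^{1/4}$, the last three terms sum to at most $\tau/2$. The functions $u_P'$ are orthogonal and have norm at most 1. By Bessel's inequality, the first term exceeds $\tau/2$ for at most $8d/\tau^2$ partitions. For all the others, the mean under $\mathcal D_0$ is a valid answer.

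**Many queries.** Suppose that the algorithm makes at most $d^{k/100}$ queries, with tolerance at least $\tau$. Let the oracle return the mean under $\mathcal D_0$ whenever that answer is valid.

Fix the internal randomness of the algorithm, and consider the run in which every answer is the mean under $\mathcal D_0$. This is the actual run for all but $8d^{1+3k/100}$ partitions. If $4\varepsilon^2<c_1/m$, then by (10) its output is within $\varepsilon$ of at most one $f_P$. The success probability, averaged over the family, is therefore at most
$$
\frac{8d^{1+3k/100}+1}{d^{k/16}}<\frac12 .
$$

Finally, let $m$ be the largest multiple of 6 below $c_1/(4\varepsilon^2)$. The assumption $d^{-1/8}\le\varepsilon\le c$ ensures that $C\le m\le d^{1/4}$. Since $k\asymp\varepsilon^{-2}$, the theorem follows. $\square$

### A.9 Proof of Theorem 8

We use only the first $m=\lceil\log n\rceil\le d$ coordinates. Put $r=\sqrt m/40$. Let $\Gamma$ be a homogeneous Poisson process in $\mathbb R^m$ with one point on average in a ball of radius $r$, and set
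$$
W=-\min\{Z_\Gamma,r^2/2\}.
$$
By (1), $W$ is admissible. We bound the Bayes risk when $f=f_W$.

For every $x$, we have $\mathbb P(\mathrm{dist}(x,\Gamma)>s)=e^{-(s/r)^m}$. So $W(x)=-r^2/2$ with probability $1/e$, while $W(x)\ge-4^{-1/m}r^2/2$ with probability $1-e^{-1/2}$. It follows that $\mathrm{Var}\,W(x)\ge c$.

Let $x$ be an independent test point. It lies within $2r$ of some design point with probability at most
$$
n(2\pi)^{-m/2}\omega_m(2r)^m\le(e^{3/2}/20)^m\le\tfrac14 .
$$
Thus, with probability at least $1/2$, we have $\chi_m(x)=1$ and the ball $B(x,r)$ is disjoint from every $B(x_i,r)$.

The responses depend on $\Gamma$ only through its points in the balls $B(x_i,r)$. Given design and test points as above, $W(x)$ is therefore independent of the responses. Every estimator then has conditional mean squared error at least $(a^2/m)\,\mathrm{Var}\,W(x)$ at $x$. Hence $R(n,d)\ge c/m$. $\square$
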